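# Spatial Scalar-on-Function Quantile Regression without Finite Rank or a Smooth Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian limit theorems of Mutis, Beyaztas, Karaman and Shang for spatial scalar-on-function quantile regression require the predictor to have finitely many principal components. We remove this requirement without assuming that the slope is smooth. The slope may be any element of a ball in $\mathcal L^2$, and the eigenvalues of the covariance operator $\Gamma$ need only be $O(j^{-a})$ for some $a>1$. The spatial coefficient may vary with the quantile, and the weight matrix $W$ may be dense. We construct an instrumental variable estimator whose spatial coefficient is asymptotically normal at rate $\|W\|_F$. Jointly with it, $\sqrt n\,A(\widehat\beta-\beta_\tau)$ is asymptotically Gaussian whenever $A=A_0\Gamma^{1/2}$ with $A_0$ Hilbert–Schmidt. Lower bounds show that neither the rate nor this class of operators can be improved.

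## 1 Introduction

Many regression problems pair a scalar outcome with a predictor that is a whole curve. When the units are locations, the outcomes also influence one another, and this influence may differ between the centre and the tails of the distribution. Building on Koenker and Bassett (1978), Mutis et al. (2025) combined these features in the spatial scalar-on-function quantile regression model (SSoFQRM). Its structural $\tau$th quantile for unit $i$ is
$$
\rho_\tau (WY)_i+\int_{\mathcal I}X_i(t)\beta_\tau(t)\,dt, \tag{1}
$$
where $W$ is a known row-normalized weight matrix.

Because $WY$ is endogenous, they adapt the instrumental variable (IV) procedures of Kim and Muller (2004) and Chernozhukov and Hansen (2006). Their two main theorems state that the estimators of $(\rho_\tau,\beta_\tau)$ have a Gaussian limit at rate $\sqrt n$. Both assume that $X$ has a finite Karhunen–Loève expansion whose span contains $\beta_\tau$ (their conditions $C_1$ and $C_2$). Both proofs use empirical process results for independent observations.

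The later work of Mutis, Beyaztas and Shang (2026) and Fidan et al. (2026) also keeps the dimension fixed. For scalar regressors, spatial IV quantile regression was developed by Su and Yang (2011), Dai et al. (2016) and Xu et al. (2020). Liu and Bai (2023) consider a functional version; we have not been able to compare their assumptions with ours. Without spatial dependence, Kato (2012) obtains minimax rates in infinite dimension, under eigenvalue gaps and slope coefficients of order $j^{-b}$ with $b>a/2+1$. Inference in that setting is studied by Li et al. (2016) and Sang et al. (2022).

This paper improves the limit theory of the SSoFQRM in three ways.

1. We drop $C_1$ and $C_2$. We need no decay of the slope coefficients, no eigenvalue gaps and no lower bound on the eigenvalues. The range $a>1$ contains every power law compatible with $E\|X\|^2<\infty$.
2. We treat the dependence generated by the simultaneous equations, for sparse and dense weights, without a mixing condition or an underlying metric.
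3. We identify the optimal rate for $\rho_\tau$, and the bounded linear transformations of $\beta_\tau$ that can be estimated at rate $\sqrt n$.

In exchange, we assume moments of all orders and a structural function that is smooth in the rank near $\tau$. We also use a new estimator, for the following heuristic reason. To make truncation bias negligible over a ball, one must keep about $M=n^{1/a}$ components. The quadratic remainder of a quantile fit with $M$ regressors has order $M/n$, which is too large when $a\le2$. We therefore linearize once, at a low-complexity pilot, and solve the large linear system with a fresh subsample at each iteration. The subsamples are spatially dependent. The key step shows that they can nevertheless be treated as independent, because a curve affects the other units only through three numbers.

Several ingredients have precedents. Smoothed IV quantile scores are studied by Kaplan and Sun (2017). Inversion with fresh samples appears in Agarwal et al. (2017), and bias reduction by repeated splitting in Newey and Robins (2018). Our rounding argument is related to the description-length bounds of Dwork et al. (2015), and random folds for correlated units are discussed by Balkus et al. (2026). Lee (2004) showed that dense weights can slow likelihood estimation. Cardot et al. (2007) showed that the functional linear slope estimator has no limit law in norm, and Castillo and Nickl (2013) used weak norms to recover Gaussian limits in white noise.

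Section 2 specifies the model, and Section 3 presents the estimator and its limit. Section 4 proves optimality, and Section 5 concludes. Conditions and proofs are in the supplement.

## 2 Spatial scalar-on-function quantile regression model

Let $(X_i,U_i)$, $1\le i\le n$, be independent and identically distributed. The curve $X_i\in\mathcal L^2(\mathcal I)$ is centred, and its covariance operator $\Gamma$ has eigenpairs $(\lambda_j,\phi_j)$. The unobserved rank $U_i$ is uniform on $(0,1)$ and independent of $X_i$. With $S=WY$, the responses solve
$$
Y_i=Q(S_i,X_i,U_i),\qquad Q(s,x,u)=\rho_us+q(x,u),\qquad q(x,\tau)=\alpha_\tau+\langle x,\beta_\tau\rangle. \tag{2}
$$
Here $Q$ increases in $u$. We assume $|\rho_u|\le\varrho<1$, so the solution is unique. This is the Skorohod form of (1) with an intercept. Linearity in $x$ is required only at the level $\tau$.

For $\theta=(\rho,\alpha,b)$ put $\varepsilon_i(\theta)=Y_i-\rho S_i-\alpha-\langle X_i,b\rangle$. Write $\varepsilon_i$ for its value at the true parameter, which belongs to
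$$
\Theta=\{|\rho|\le1,\ |\alpha|\le B,\ \|b\|\le B\}.
$$

The instrument is the spatial lag of a fixed score $\langle X,g\rangle$. With $\|\cdot\|_F$ the Frobenius norm, define
$$
\sigma_n=\frac{\|W\|_F}{\sqrt n},\qquad z_i=\frac1{\sigma_n}\sum_jw_{ij}\langle X_j,g\rangle,\qquad Z_i=(1,X_i,z_i)\in\mathbb H=\mathbb R\times\mathcal L^2\times\mathbb R .
$$
Let $e_1=(1,0,0)$ and $e=(0,0,1)$, and let $[v]$ be the functional coordinate of $v\in\mathbb H$. Then
$$
\Sigma:=n^{-1}\sum_iE\,Z_i\otimes Z_i=\operatorname{diag}(1,\Gamma,\langle g,\Gamma g\rangle).
$$

Let $\mathcal F_i$ be generated by all curves and all ranks except $U_i$. Let $F_i$ and $f_i$ be the distribution function and density of $\varepsilon_i$ given $\mathcal F_i$. Put $\mu=n^{-1}\sum_iES_i$ and $s_i=(S_i-\mu)/\sigma_n$, and let $s_i^\tau$ be the value of $s_i$ when $U_i$ is set to $\tau$. The Jacobian of the IV moment is built from
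$$
J=n^{-1}\sum_iE\{f_i(0)Z_i\otimes Z_i\},\qquad D=n^{-1}\sum_iE\{f_i(0)s_i^\tau Z_i\}.
$$

## 3 Parameter estimation

### 3.1 Smoothing and sample splitting

Fix $0<\kappa\le\min\{1/4,(a-1)/(2a+2)\}$ and set
$$
h=n^{-\kappa/20},\qquad \nu=n^{-1-2\kappa},\qquad \eta=1/\log n,\qquad L=\lceil\log^3n\rceil .
$$
Let $K$ be a continuously differentiable kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m-1$, where $m\ge20/\kappa$. Put $\psi_h(x)=\tau-\int_{x/h}^\infty K$ and $K_h=\psi_h'$.

Assign the units to folds $I_*,I_0,I_1,\dots,I_L$, independently of each other and of the data. Each fold other than $I_0$ has probability $\pi_l=\log^{-4}n$, so that $\pi_0\to1$. Write $\mathbb P_lF=(n\pi_l)^{-1}\sum_{i\in I_l}F_i$ for the average of any array over a fold.

### 3.2 Estimation procedure

**Algorithm 1.**

1. Round $Y_i$ and $\langle X_i,g\rangle$ towards zero to multiples of $n^{-4}$. Compute $S_i$, $z_i$ and $\widehat s_i=(S_i-\bar S)/\sigma_n$ from the rounded values, where a bar denotes the mean over all units.
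2. Put $\widehat\Sigma=\operatorname{diag}(1,\mathbb P_*X\otimes X,1)$. Let $\widetilde\theta=(\widetilde\rho,\widetilde\alpha,\widetilde\beta)$ be a measurable minimizer over $\Theta$ of
$$\big\|(\widehat\Sigma+\sqrt\nu)^{-1/2}\,\mathbb P_*Z\psi_h\{\varepsilon(\theta)\}\big\|,$$
with $\widetilde\beta$ in the span of the curves in $I_*$.
3. With $\widetilde K_i=K_h\{\varepsilon_i(\widetilde\theta)\}$, compute
$$\widetilde\Psi=\mathbb P_0Z\psi_h\{\varepsilon(\widetilde\theta)\},\qquad \widehat D=\mathbb P_0\widetilde K\widehat sZ,\qquad \widehat J_l=\mathbb P_l\widetilde KZ\otimes Z .$$
4. Define the linear map $\mathcal Bv=x_L$ by $x_0=0$ and
$$x_l=x_{l-1}+\eta(\widehat\Sigma+\nu)^{-1}\{v-(\widehat J_l+\nu)x_{l-1}\},\qquad 1\le l\le L .$$
5. Put $\widehat t=\langle e,\mathcal B\widetilde\Psi\rangle/\langle e,\mathcal B\widehat D\rangle$ and return
$$\widehat\rho=\widetilde\rho+\frac{\widehat t}{\sigma_n},\qquad \widehat\beta=\widetilde\beta+[\mathcal B(\widetilde\Psi-\widehat t\widehat D)],\qquad \widehat V=\tau(1-\tau)\frac{\mathbb P_0\langle Z,\mathcal Be\rangle^2}{\langle e,\mathcal B\widehat D\rangle^2}.$$

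The last step sets the coefficient of the instrument to zero, as in Chernozhukov and Hansen (2006).

**Theorem 3.1.** *Assume conditions $A_1$–$A_5$ of the supplement. Let $A=A_0\Gamma^{1/2}$, where $A_0$ is a fixed Hilbert–Schmidt operator from $\mathcal L^2$ to a separable Hilbert space $\mathbb K$. Put $J_\nu=J+\nu$ and*
$$
\mathbb G_n=n^{-1/2}\sum_iZ_i(\tau-\mathbb 1\{U_i<\tau\}),\qquad \xi(v)=\frac{\langle e,J_\nu^{-1}v\rangle}{\langle e,J_\nu^{-1}D\rangle},
$$
$$
\mathcal T_nv=\big(\xi(v),\ A[J_\nu^{-1}\{v-\xi(v)D\}]\big).
$$
*Then, in $\mathbb R\times\mathbb K$,*
$$
\big(\|W\|_F(\widehat\rho-\rho_\tau),\ \sqrt n\,A(\widehat\beta-\beta_\tau)\big)=\mathcal T_n\mathbb G_n+o_p(1). \tag{3}
$$
*This sequence is tight, and the bounded Lipschitz distance between its law and $N\{0,\tau(1-\tau)\mathcal T_n\Sigma\mathcal T_n^*\}$ tends to zero. Moreover,*
$$
\|W\|_F(\widehat\rho-\rho_\tau)/\widehat V^{1/2}\xrightarrow{d}N(0,1).
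$$

The estimator does not depend on $A$. The theorem covers each coefficient $\langle\beta_\tau,\phi_j\rangle$ with $\lambda_j>0$, and the whole curve $\Gamma^\zeta\beta_\tau$ for $\zeta>1/2+1/(2a)$.

Under $C_1$ and $C_2$, the range of $\Gamma$ is finite-dimensional and contains both $\beta_\tau$ and $\widehat\beta$. Taking $A$ to be the projection onto it gives the Gaussian approximation for $\sqrt n(\widehat\beta-\beta_\tau)$ itself. If each unit has a bounded number of neighbours, then $\|W\|_F\asymp\sqrt n$, and (3) has the form of the conclusion of Mutis et al. (2025).

## 4 Optimality of the rates

We first verify the two identification conditions in concrete cases.

**Proposition 4.1.** *Assume $A_1$–$A_3$, $q(x,u)=\alpha_u+\langle x,\beta\rangle$, $\rho_u\ge0$ and $|\langle g,\Gamma\beta\rangle|\ge c>0$. Then $A_4$ and $A_5$ hold in each of the following cases:*

*(i) $\sigma_n\to0$;*

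*(ii) $X$ is Gaussian, $\rho_u\equiv\rho$, and $\alpha_u$ is the standard normal quantile function.*

Case (i) allows quantile-dependent spillovers. An example satisfying $A_3$ is $|\langle X,\beta\rangle|\le1$, $\alpha_u=1+u$ and $\rho_u=u/2$, with responses in $[0,6]$. The lower bounds hold already in case (ii), where Theorem 3.1 applies along every sequence of admissible parameters.

**Theorem 4.1.** *Consider case (ii) with fixed $\Gamma$. Fix $\rho_0\in(0,\varrho)$ and $\beta_0$ with $\|\beta_0\|<B$ and $\langle g,\Gamma\beta_0\rangle\ne0$.*

*(a) There is $c>0$ such that, for large $n$, every estimator $T_n$ satisfies*
$$
\sup_{|\rho-\rho_0|\le2c/\|W\|_F}P_{\rho,\beta_0}\big(\|W\|_F|T_n-\rho|\ge c\big)\ge1/4 .
$$

*(b) Suppose that a bounded operator $A:\mathcal L^2\to\mathbb K$ has no factorization $A_0\Gamma^{1/2}$ with $A_0$ Hilbert–Schmidt. Then, for all $x,\epsilon>0$ and all estimators $T_n$,*
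$$
\liminf_n\sup_{\|\beta-\beta_0\|\le\epsilon}P_{\rho_0,\beta}\big(\sqrt n\|T_n-A\beta\|>x\big)\ge1/2 .
$$

Thus the identified part of the slope can be estimated at rate $\sqrt n$ in $\mathcal L^2$ if and only if $\Gamma$ has finite rank.

Part (a) applies to the weights $w_{ij}\propto1/|i-j|$ used in the simulations of Mutis et al. (2025). Their row normalizers are all of order $\log n$. Hence $\sum_jw_{ij}^2\asymp\log^{-2}n$ and $(W^k)_{ij}\le C(W^k)_{ji}$ for all $k$, which gives $A_2$. The optimal rate for $\rho_\tau$ with these weights is therefore $\sqrt n/\log n$.

## 5 Conclusion

Gaussian inference in the SSoFQRM needs neither a finite-rank predictor nor a smooth slope. The precision for $\rho_\tau$ is determined by $\|W\|_F$, and a Hilbert–Schmidt condition determines which features of $\beta_\tau$ can be estimated at rate $\sqrt n$.

The results are asymptotic. The tuning constants were chosen for the proof, the pilot problem is not convex, and we make no claim about finite-sample performance. Heavy-tailed errors, an estimated direction $g$, and summable eigenvalues that obey no power bound remain to be treated.

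# Supplement

The constants $c,C,C_p$ are positive and do not depend on $n$. The model may vary with $n$, provided the constants below stay fixed.

- **$A_1$.** $EX=0$ and $\lambda_j\le Cj^{-a}$ with $a>1$. For all $p<\infty$ and all $b$, $\|\langle X,b\rangle\|_{L^p}\le C_p\langle b,\Gamma b\rangle^{1/2}$. Also $c\le\langle g,\Gamma g\rangle\le C$.
- **$A_2$.** $W$ is nonnegative, with zero diagonal and unit row sums. For a fixed $\varrho\in(0,1)$, the column sums of $(I-\varrho W)^{-1}$ are at most $C$. Also $\max_i\sum_jw_{ij}^2\le C\sigma_n^2$ and $\|W\|_F\ge n^\kappa$.
- **$A_3$.** Model (2) holds with true parameter in $\Theta$, and $\|q(X,U)\|_{L^p}\le C_p$ for all $p$. The functions $\rho_u$ and $q(x,u)$ are continuously differentiable in $u$. For almost every $x$, each $Q(\cdot,x,u)$ maps a closed interval $\mathcal Y\subseteq\mathbb R$ into itself, and $\partial_uQ\ge c$ for $s\in\mathcal Y$. For $|u-\tau|\le c$, $s\in\mathcal Y$ and every $p\ge1$, the $p$th derivatives in $u$ of $\rho_u$ and $Q$ are bounded by $C_p$.
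- **$A_4$.** $|\langle e,(J+x)^{-1}D\rangle|\ge c$ for $0<x\le c$ and large $n$.
- **$A_5$.** Let $\bar\Psi(\theta)=n^{-1}\sum_iEZ_i(\tau-\mathbb 1\{\varepsilon_i(\theta)<0\})$. For every $\epsilon>0$, with $\inf\emptyset=\infty$,
$$\liminf_n\inf\{\|\bar\Psi(\theta)\|:\theta\in\Theta,\ \sigma_n|\rho-\rho_\tau|\ge\epsilon\}>0.$$

The interval $\mathcal Y$ may be all of $\mathbb R$. Condition $A_4$ says that the instrument has a nonzero coefficient in the density-weighted first stage. Condition $A_5$ is global identification of the scalar $\rho_\tau$. Together they play the role of the rank condition $C_9$ of Mutis et al. (2025).

## Preliminary results

For $v\in\mathbb H$ define $\|v\|_x^2=\langle v,(\Sigma+x)v\rangle$ when $x\ge0$, and $\|v\|_{-x}^2=\langle v,(\Sigma+x)^{-1}v\rangle$ when $x>0$. An operator $T$ on $\mathbb H$ is measured through $(\Sigma+\nu)^{-1/2}T(\Sigma+\nu)^{-1/2}$, whose operator norm we denote by $|||T|||$.

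Write $\zeta\prec b_n$ if $\|\zeta\|_{L^p}=O(n^\epsilon b_n)$ for all $p<\infty$ and $\epsilon>0$, uniformly over the indices involved. This relation is preserved by products, averages, conditional expectations and maxima of polynomially many terms. It absorbs powers of $\log n$, and it implies $\zeta=o_p(b_n/h)$.

Put $r=\nu^{1/4}$ and $d(x)=\operatorname{tr}\Sigma(\Sigma+x)^{-1}$. Since $d(x)\le Cx^{-1/a}$, the choice of $\kappa$ gives
$$
\begin{gathered}
\nu=h^{40}/n,\qquad r=h^{10}n^{-1/4},\qquad n^{-1/4}\vee\|W\|_F^{-1}\le h^{20},\\
d(\nu)\le Cnh^{40},\qquad d(r^2)\le Cnr^2 .
\end{gathered}\tag{4}
$$

For matrix martingale differences $d_j$ and the Schatten norm of order $p\ge2$, Huang et al. (2020, display (4.5)) give
$$
\Big(E\Big\|\sum_jd_j\Big\|_{S_p}^p\Big)^{2/p}\le(p-1)\sum_j\big(E\|d_j\|_{S_p}^p\big)^{2/p}. \tag{5}
$$
This includes scalars and vectors, and extends to Hilbert spaces by finite-rank approximation.

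**Lemma 1.** *Let $b\ge n^{-C}$. Consider Hilbert space vectors, or operators measured in operator norm whose trace norms are $\prec n^C$.*

*(a) A sum of $n$ martingale differences of norm $\prec b$ has norm $\prec\sqrt n\,b$.*

*(b) If $F$ is a function of $n$ independent variables, and resampling any one changes it by $\prec b$, then $\|F-EF\|\prec\sqrt n\,b$. Further independent variables may be held fixed by conditioning.*

*Proof.* Apply (5) with arbitrarily large $p$, using $\|T\|_{\rm op}\le\|T\|_{S_p}\le\|T\|_{\rm op}^{1-1/p}\|T\|_{S_1}^{1/p}$. For (b), the Doob martingale differences are conditional expectations of the resampling differences. ∎

The trace condition holds in every application below, because $\|Z_i\|_{-\nu}^2\prec n$ by the next lemma. Write $q_i=q(X_i,U_i)$, $R_i=\rho_{U_i}$, $R=\operatorname{diag}(R_i)$ and $G=W(I-\varrho W)^{-1}$. By $A_2$, $G\ge W$ entrywise and $G$ has bounded row and column sums. Since $(I-\varrho W)^{-1}$ has bounded spectral norm, $\sum_jG_{ij}^2\le C\sigma_n^2$.

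**Lemma 2.** *(a) Resampling $(X_j,U_j)$ changes $S_i$, and also $Y_i$ for $i\ne j$, by at most $G_{ij}O_j$, where $O_j$ has bounded moments of every order.*

*(b) The variables $Y_i,S_i,s_i,s_i^\tau,z_i$ have bounded moments. Moreover $\|\langle Z_i,v\rangle\|_{L^p}\le C_p\|v\|_0$, $\|Z_i\|_{-x}^2\prec d(x)$, and $\bar s\prec\|W\|_F^{-1}$.*

*(c) The error $\varepsilon_i$ has the sign of $U_i-\tau$, and $|\varepsilon_i|\ge c|U_i-\tau|$. The densities of $Y_i$ and $\varepsilon_i$ given $\mathcal F_i$ are bounded. On a fixed neighbourhood of zero, $f_i\ge c$ and each derivative of $f_i$ is bounded. In particular $c\Sigma\le J\le C\Sigma$.*

*(d) We have $s_i=s_i^\tau+b_i\varepsilon_i$, with $b_i$ bounded and $\mathcal F_i$-measurable. If $t=\sigma_n(\rho-\rho_\tau)$ and $|\rho|\le1$, then $c\le1-tb_i\le C$.*

*Proof.* Coordinatewise, $|Y|\le(I-\varrho W)^{-1}|q|$, which bounds the moments of $Y_i$ and $S_i$. Let primes denote resampled values. The vector $(I-RW)(Y-Y')$ vanishes except in coordinate $j$, where it equals $q_j-q_j'+(R_j-R_j')S_j'$. Its absolute value serves as $O_j$, proving (a).

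By (5), $\|S_i-ES_i\|_{L^p}\le C_p\sigma_n$. Hence $\operatorname{Cov}(R_i,S_i)=O(\sigma_n)$. Taking expectations in (2) and using the unit row sums gives $EY_i=Eq_1/(1-ER_1)+O(\sigma_n)$. Thus $s_i$ has bounded moments. The mean $\bar s$ is centred and has resampling differences $\prec1/(n\sigma_n)$, so Lemma 1 applies. The bounds on $z_i$ and $Z_i$ follow from (5), $A_1$ and Minkowski's inequality in an eigenbasis of $\Sigma$.

Now condition on $\mathcal F_i$ and solve the other $n-1$ equations in terms of $Y_i$. The solution is affine in $Y_i$. The slope of its $j$th coordinate is bounded in absolute value by both $\varrho$ and $G_{ji}$. By Cauchy–Schwarz, the slope $k_i$ of $S_i$ therefore satisfies $|k_i|\le\min(\varrho,C\sigma_n)$.

Let $y(u)$ and $S(u)$ be the values of $Y_i$ and $S_i$ when $U_i=u$. Both lie in $\mathcal Y$ by the contraction principle, and
$$
y'(u)=\frac{\partial_uQ(S(u),X_i,u)}{1-k_i\rho_u}\ge c,\qquad
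y(u)-y(\tau)=\frac{Q(S(\tau),X_i,u)-Q(S(\tau),X_i,\tau)}{1-k_i\rho_u}.
$$
The second identity bounds each derivative of $y$ near $\tau$. Since $\varepsilon_i=(1-k_i\rho_\tau)\{y(U_i)-y(\tau)\}$, a change of variables gives (c). Part (d) holds with $b_i=k_i/\{\sigma_n(1-k_i\rho_\tau)\}$, because $1-tb_i=(1-k_i\rho)/(1-k_i\rho_\tau)$. It also bounds the moments of $s_i^\tau$. ∎

Define the *mark* $M_i$ by rounding $(q_i,R_i,\langle X_i,g\rangle)$ towards zero to multiples of $n^{-10}$. Marks are used only in the proof.

**Lemma 3.** *(a) With probability tending to one, the rounded responses coincide with functions $Y_i^\circ$ of $(M_1,\dots,M_n)$ that satisfy $Y_i^\circ-Y_i\prec n^{-4}$.*

*(b) For every $p$, $\ \sup_{\langle b,\Gamma b\rangle\le1}E(|\langle X_i,b\rangle|^p\mid M_i)^{1/p}\prec1$.*

*Proof.* Solve (2) with the rounded $q_i$ and $R_i$. The solution differs from $Y$ by at most $Cn^{-10}(1+\max_i|S_i|)\prec n^{-10}$. Let $Y^\circ$ be its rounding to multiples of $n^{-4}$. By the bounded densities, the probability that some $Y_i\in[-n,n]$ lies within $n^{-9}$ of such a multiple is $O(n^{-3})$. Since $\max_i|Y_i|\prec1$, part (a) follows.

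Let $\mathsf p$ be the probability mass function of $M_i$. For every $p'\ge p$, the supremum in (b) is at most $C_{p'}\mathsf p(M_i)^{-1/p'}$, by $A_1$. Cauchy–Schwarz over the three-dimensional grid gives
$$
E\,\mathsf p(M_i)^{-1/2}=\sum_y\mathsf p(y)^{1/2}\le\Big\{E(1+|M_i|)^4\sum_y(1+|y|)^{-4}\Big\}^{1/2}\le Cn^{15}.
$$
The supremum thus has $L^{p'/2}$ norm $O(n^{30/p'})$, and $p'$ is arbitrary. ∎

From now on we analyse the algorithm with input $Y^\circ$, so its $Y_i,S_i,s_i,z_i$ are functions of the marks. They differ from the exact values by $\prec n^{-3}$. The summands in Lemmas 4 and 5 are Lipschitz in these four arguments with constants $\prec nh^{-2}$. We may therefore use exact values when computing their means and resampling differences, at a cost $\prec1/n$ that is absorbed in every bound.

Let $\mathcal M$ be generated by the marks and the fold labels, and put $\mathcal H_l=\mathcal M\vee\sigma(X_i:i\notin I_l)$. Given $\mathcal H_l$, the curves in $I_l$ are independent, each with its conditional law given $M_i$. Lemma 3 yields
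$$
\mathbb 1\{i\in I_l\}\langle Z_i,v\rangle\prec1\quad\text{for every }\mathcal H_l\text{-measurable }v\text{ with }\|v\|_0\le1. \tag{6}
$$
Write $\Psi_l=\mathbb P_lZ\psi_h(\varepsilon)$.

**Lemma 4.** *Let $l\in\{*,0,\dots,L\}$, and let $\gamma,v$ be $\mathcal H_l$-measurable with $\|\gamma\|_\nu,\|v\|_\nu\le1$.*

*(a) Let $\omega_i$ be a function of $X_i$ and of $\mathcal H_l$-measurable variables, with $|\omega_i|\le C(1+|s_i|)/h$. Put $N=\mathbb P_l\omega Z\otimes Z-E(\mathbb P_l\omega Z\otimes Z\mid\mathcal H_l)$. Then*
$$\langle\gamma,Nv\rangle\prec h^{-1}n^{-1/2},\qquad\|Nv\|_{-\nu}\prec h^{19}.$$

*(b) Both $|||E(\mathbb P_lK_h(\varepsilon)Z\otimes Z\mid\mathcal M)-J|||$ and $\|E(\mathbb P_lK_h(\varepsilon)sZ\mid\mathcal M)-D\|_{-\nu}$ are $\prec h^{18}$.*

*(c) We have $\langle\gamma,\Psi_l\rangle\prec h^{-1}n^{-1/2}$, and $\|\Psi_l\|_{-x}^2\prec d(x)/n$ for $x\in\{\nu,r^2\}$. Uniformly over nonrandom $\gamma$, $\langle\gamma,\sqrt n\,\Psi_0-\mathbb G_n\rangle\to0$ in $L^2$.*

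*Proof.* (a) Given $\mathcal H_l$, the summands are independent and centred. By (6), they are $\prec1/(nh)$ in the first expression. The second carries an additional factor $\|Z_i\|_{-\nu}\prec\sqrt n\,h^{20}$. Apply Lemma 1(a).

(b) Take $\omega_i=K_h(\varepsilon_i)$ or $K_h(\varepsilon_i)s_i$. The operator $E(\omega_iZ_i\otimes Z_i\mid\mathcal M)$ integrates $X_i$ against its law given $M_i$, with $Y_i,S_i,s_i,z_i$ fixed. By Lemma 3(b), its norm is $\prec1/h$ and its local Lipschitz constant in these arguments is $\prec h^{-2}$.

Resampling a unit $j\ne i$ leaves $M_i$ unchanged and moves the arguments by $\prec G_{ij}/\sigma_n$. Summing over $i$, and including the term $i=j$, the fold average changes by $\prec1/(nh^2\sigma_n)$. Lemma 1(b) bounds its fluctuation by $\prec h^{-2}/\|W\|_F\le h^{18}$.

For the means, Lemma 2(c,d) and $h^m\le1/n$ give
$$
E\{K_h(\varepsilon_i)\mid\mathcal F_i\}=f_i(0)+O(1/n),\qquad E\{K_h(\varepsilon_i)\varepsilon_i\mid\mathcal F_i\}=O(1/n).
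$$
This proves the claim about $J$. Applying the second operator to $e_1$ proves the claim about $D$.

(c) First let $\gamma$ be nonrandom with $\|\gamma\|_0\le1$. Put
$$
\chi_i=\mathbb 1\{|U_i-\tau|\le Ch\},\qquad \psi_i=\tau-\mathbb 1\{U_i<\tau\}.
$$
The difference $\psi_h(\varepsilon_i)-\psi_i$ is bounded by $C\chi_i$ and has mean $O(1/n)$ given $\mathcal F_i$. We have $\varepsilon_i=q_i-q(X_i,\tau)+(R_i-\rho_\tau)S_i$, and $|R_i-\rho_\tau|\le Ch$ when $\chi_i=1$. Resampling $U_j$ for $j\neq i$ therefore changes this difference by at most $C\chi_iG_{ij}O_j$.

Hold all curves fixed and resample ranks and labels. Lemma 1 gives $\mathbb P_l\langle\gamma,Z\rangle\{\psi_h(\varepsilon)-\psi\}\prec n^{-1/2}$. Using $\|\chi_i\|_{L^4}\le Ch^{1/4}$ and (5) with $p=2$, the same quantity has $L^2$ norm $O(h^{1/4}\pi_l^{-1}n^{-1/2})$.

The $\psi_i$ are independent and centred given the curves and labels. Hence $\langle\gamma,\Psi_l\rangle\prec n^{-1/2}$, and summation over an eigenbasis of $\Sigma$ gives the norm bound. Also $\langle\gamma,\sqrt n\,\mathbb P_0Z\psi-\mathbb G_n\rangle$ is centred with variance at most $(1-\pi_0)/\pi_0\to0$. This proves the last assertion.

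For random $\gamma$, part (a) with $v=e_1$ handles $\Psi_l-E(\Psi_l\mid\mathcal M)$. It remains to bound $\|E(\Psi_l\mid\mathcal M)\|_{-\nu}$. Its last coordinate is $\prec n^{-1/2}$ by the nonrandom case and Jensen's inequality. Its other coordinates involve neither $z_i$ nor $s_i$. The argument of (b) then gives resampling differences $\prec1/(nh)$, and their mean is $\prec1/n$. Lemma 1 finishes the proof. ∎

We also need to compare $\widehat\Sigma$ with $\Sigma$. Oliveira (2010, Lemma 1 and the remark after it) shows the following. If $V_i$ are independent copies of a Hilbert space vector with $\|V\|\le M$ and $\|EV\otimes V\|_{\rm op}\le1$, then
$$
P\Big(\Big\|n^{-1}\sum_iV_i\otimes V_i-EV\otimes V\Big\|_{\rm op}\ge x\Big)\le(2n)^2e^{-nx^2/(16M^2+8M^2x)}.
$$
Apply this to $V_i=\mathbb 1\{i\in I_*\}\pi_*^{-1/2}(\Gamma+\nu)^{-1/2}X_i$, truncated at $M^2=nh$. Since $\|V_i\|^2\prec nh^{40}$, truncation is inactive with probability tending to one and changes the mean by $o(1)$. Therefore, with probability tending to one,
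$$
c(\Sigma+x)\le\widehat\Sigma+x\le C(\Sigma+x)\qquad\text{for all }x\ge\nu. \tag{7}
$$
As $\mathbb P_*(1+z^2)=O_p(1)$, it follows that $\sup_{\|v\|_\nu\le1}\mathbb P_*\langle Z,v\rangle^2=O_p(1)$.

Parametrize $\theta\in\Theta$ by
$$
t=\sigma_n(\rho-\rho_\tau),\qquad\delta=\big(\alpha-\alpha_\tau+(\rho-\rho_\tau)\mu,\ b-\beta_\tau,\ 0\big).
$$
Then $\|\delta\|\le C$ and $\varepsilon_i(\theta)=\varepsilon_i-ts_i-\langle Z_i,\delta\rangle$.

**Lemma 5.** *The pilot satisfies $|\widetilde t|+\|\widetilde\delta\|_\nu=O_p(h^{-4}r)$.*

*Proof.* Put $\Psi_*(\theta)=\mathbb P_*Z\psi_h\{\varepsilon(\theta)\}$ and $\bar\Psi_h(\theta)=E\Psi_*(\theta)$. Comparing the criterion with its value at the truth, and using (4), (7) and Lemma 4(c), we get
$$
\|\Psi_*(\widetilde\theta)\|_{-r^2}=O_p(r/h). \tag{8}
$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $r^2$. Its rank is at most $Cnr^2$, and $\|(I-\Pi)\delta\|_{r^2}\le Cr$. Put $\gamma_*=(J+r^2)^{-1}e$. Since $\langle e,\delta\rangle=0$,
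$$
\|\gamma_*\|_{r^2}\le C,\qquad|\langle\gamma_*,J\delta\rangle|=r^2|\langle\gamma_*,\delta\rangle|\le Cr,\qquad|\langle\gamma_*,D\rangle|\ge c. \tag{9}
$$
Let $\mathcal U$ be the $\|\cdot\|_{r^2}$ unit ball of the span of $\gamma_*$ and the range of $\Pi$.

*Step 1: uniform deviation.* We show that, uniformly over $\gamma\in\mathcal U$ and $\theta\in\Theta$,
$$
|\langle\gamma,\Psi_*(\theta)-\bar\Psi_h(\theta)\rangle|\le O_p(h^{-4}r)\,(1+|\langle\gamma,e\rangle|/\sigma_n). \tag{10}
$$
By Cauchy–Schwarz and (7), replacing $\delta$ with $\Pi\delta$ costs $O_p(r/h)$ in both terms.

Next clip $\langle\gamma,Z_i\rangle$ at $\pm1/h$. With probability tending to one, its two scalar coordinates contribute at most $1/(2h)$, for all $i$ and $\gamma$. Symmetrization and the contraction inequality give
$$
E\sup_{\gamma\in\mathcal U}n^{-1}\sum_i\{|\langle X_i,[\gamma]\rangle|-1/(2h)\}_+\le C/n+C\sqrt{\dim\mathcal U/n}\le Cr .
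$$
So this clipping also costs $O_p(r/h)$. Finally, clip each $q_j$ and $\langle X_j,g\rangle$ at $\pm1/h$ before computing $Y$ and $z$. This has no effect outside an event of probability $O(n^{-2})$, and it changes the mean of the bounded statistic by $O(1/n)$.

Now $O_j\le C/h$, so changing one unit changes the statistic by at most
$$
Ch^{-3}(n\pi_*)^{-1}(1+|\langle\gamma,e\rangle|/\sigma_n).
$$
The parameters $(\rho,\Pi\delta,\gamma)$ have an $n^{-3}$-net, in the norm $\|\cdot\|_{r^2}$, with log-cardinality at most $Cnr^2\log n$. The statistic is Lipschitz in them with constant $\prec n$. McDiarmid's inequality and a union bound give (10).

*Step 2: the population moment.* Put $\Delta_i^\tau=ts_i^\tau+\langle Z_i,\delta\rangle$. By Lemma 2(d),
$$
E(\psi_h\{\varepsilon_i(\theta)\}\mid\mathcal F_i)=\tau-\int K(y)F_i\Big(\frac{\Delta_i^\tau+hy}{1-tb_i}\Big)dy .
$$
Removing $hy$ changes this by $O(h^m)$ if $|\Delta_i^\tau|\le c$, and by $O(h)$ otherwise. The change is thus at most $C/n+Ch\min\{1,(\Delta_i^\tau)^2\}$. Also $F_i(x)=\tau+f_i(0)x+O(x^2)$ for all $x$. Hölder's inequality gives
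$$
|\langle\gamma,\bar\Psi_h(\theta)+tD+J\delta\rangle|\le C\|\gamma\|_0(t^2+\|\delta\|_0^2+1/n). \tag{11}
$$

Furthermore, $x\{F_i(x/(1-tb_i))-\tau\}\ge c\min(x^2,|x|)$. For $x=\langle Z_i,\Pi\delta\rangle$, the Paley–Zygmund inequality gives $E\min(x^2,|x|)\ge c\|\Pi\delta\|_0^2$. Since $F_i$ is Lipschitz,
$$
-\langle\Pi\delta,\bar\Psi_h(\theta)\rangle\ge c\|\Pi\delta\|_0^2-C\|\Pi\delta\|_0(|t|+r+h\|\delta\|_0).
$$
Apply (8) and (10) in the direction $\Pi\widetilde\delta$, whose last coordinate is zero. The norms $\|\cdot\|_0$ and $\|\cdot\|_{r^2}$ are equivalent on the range of $\Pi$, so
$$
\|\widetilde\delta\|_\nu\le C|\widetilde t|+O_p(h^{-4}r). \tag{12}
$$

*Step 3: a crude rate.* If $\sigma_n\le n^{-1/8}$, then $|\widetilde t|\le2n^{-1/8}$. Otherwise (8) and (10) give
$$
\sup_{\gamma\in\mathcal U}|\langle\gamma,\bar\Psi_h(\widetilde\theta)\rangle|=O_p(n^{-1/8}).
$$
Since $\|(I-\Pi)\bar\Psi_h\|\le Cr$ and $\|\bar\Psi_h-\bar\Psi\|\le Ch$, condition $A_5$ implies $\widetilde t=o_p(1)$. Then (9), (11) and (12) yield $|\widetilde t|\le C\widetilde t^{\,2}+O_p(n^{-1/8})$. In both cases, $|\widetilde t|+\|\widetilde\delta\|_\nu=O_p(n^{-1/8})$.

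*Step 4: refinement.* Expand $\langle\gamma_*,\Psi_*(\widetilde\theta)\rangle$ about the truth. The quadratic remainder is at most
$$
Ch^{-2}\max_i|\langle\gamma_*,Z_i\rangle|\ \mathbb P_*(\widetilde ts+\langle Z,\widetilde\delta\rangle)^2=O_p(h^{-3})(\widetilde t^{\,2}+\|\widetilde\delta\|_\nu^2).
$$
By Lemma 4(a,b), both $\|(\mathbb P_*K_h(\varepsilon)Z\otimes Z-J)\gamma_*\|_{-\nu}$ and $\|\mathbb P_*K_h(\varepsilon)sZ-D\|_{-\nu}$ are $o_p(1)$. Since $h^{-3}n^{-1/8}\to0$, relations (8) and (9) give
$$
c|\widetilde t|\le O_p(r/h)+o_p(1)(|\widetilde t|+\|\widetilde\delta\|_\nu).
$$
Combining this with (12) proves the lemma. ∎

## Proof of Theorem 3.1

Let $\mathcal G=\mathcal M\vee\sigma(X_i:i\in I_*)$. Write $t=\widetilde t$ and $\delta=\widetilde\delta+t\bar se_1$, so that
$$
\varepsilon_i(\widetilde\theta)=\varepsilon_i-\Delta_i,\qquad\Delta_i=t\widehat s_i+\langle Z_i,\delta\rangle .
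$$
We work on the $\mathcal G$-measurable event on which (7) holds, $\|\delta\|\le C$, and $|t|+\|\delta\|_\nu\le h^5n^{-1/4}$. Its probability tends to one by Lemma 5. Moment bounds below include the indicator of the event on which we work. By (6), $\Delta_i\prec h^5n^{-1/4}\le h^{25}$ for $i\notin I_*$.

*Step 1: a common Jacobian.* Put $J^\natural=E(\widehat J_0\mid\mathcal G)$. We have $|\widetilde K_i-K_h(\varepsilon_i)|\le Ch^{-2}|\Delta_i|$ and $\widehat D=\mathbb P_0\widetilde KsZ-\bar s\widehat J_0e_1$. The conditional Hölder inequality and Lemmas 3(b) and 4(a,b) therefore give
$$
|||J^\natural-J|||\prec h^{18},\qquad\|\widehat D-D\|_{-\nu}\prec h^{18}. \tag{13}
$$
We further restrict to $|||J^\natural-J|||\le h$, so that $J^\natural+\nu$ is comparable to $\Sigma+\nu$.

For $1\le l\le L$,
$$
E(\widehat J_l\mid\mathcal H_l)-J^\natural=\frac1n\sum_{i\notin I_*}\Big(\frac{\mathbb 1\{i\in I_l\}}{\pi_l}-\frac{\mathbb 1\{i\in I_0\}}{\pi_0}\Big)E(\widetilde K_iZ_i\otimes Z_i\mid\mathcal G).
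$$
Condition on the marks, the set $I_*$ and its curves. The operators on the right are then fixed and have norm $\prec1/h$, while their coefficients are independent and centred. By Lemma 1, the sum has norm $\prec h^{-1}n^{-1/2}$.

Put $N_l=\widehat J_l-J^\natural$. With Lemma 4(a), we obtain for $0\le l\le L$
$$
\langle\gamma,N_lv\rangle\prec h^{-1}n^{-1/2},\qquad\|N_lv\|_{-\nu}\prec h^{19}, \tag{14}
$$
whenever $\gamma,v$ are $\mathcal H_l$-measurable with $\|\cdot\|_\nu$ norm at most one.

*Step 2: the iteration.* Let $v$ be measurable with respect to $\mathcal G\vee\sigma(X_i:i\in I_0)$, with $\|v\|_{-\nu}\le1$. Put
$$
P=(\widehat\Sigma+\nu)^{-1},\qquad H=I-\eta P(J^\natural+\nu),\qquad x^\natural=(J^\natural+\nu)^{-1}v.
$$
The operator $H$ is self-adjoint for the inner product $\langle\cdot,P^{-1}\cdot\rangle$, whose norm is equivalent to $\|\cdot\|_\nu$. For large $n$ its spectrum lies in $[0,1-c\eta]$. The iterates satisfy
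$$
x_l-x^\natural=H(x_{l-1}-x^\natural)-\eta PN_lx_{l-1}. \tag{15}
$$

The vector $x_{l-1}$ is $\mathcal H_l$-measurable. By (14), with $0/0=0$,
$$
\zeta:=\max_l\|N_lx_{l-1}\|_{-\nu}/\|x_{l-1}\|_\nu\prec h^{19}.
$$
On $\{\zeta\le h\}$, each step of (15) multiplies the error, in the norm just introduced, by at most $1-c\eta/2$ and adds at most $C\eta\zeta$. Hence $\max_l\|x_l\|_\nu\le C$. Since $\eta L\ge\log^2n$,
$$
\|\mathcal Bv-x^\natural\|_\nu\prec h^{19}. \tag{16}
$$

In any fixed direction the error is much smaller. For nonrandom $\ell$ with $\|\ell\|_{-\nu}\le1$, unrolling (15) gives
$$
\langle\ell,\mathcal Bv-x^\natural\rangle=-\langle\ell,H^Lx^\natural\rangle-\eta\sum_{l=1}^L\langle H^{L-l}P\ell,N_lx_{l-1}\rangle\prec h^{-1}n^{-1/2}. \tag{17}
$$
Here (14) applies because $H^{L-l}P\ell$ is $\mathcal G$-measurable with bounded $\|\cdot\|_\nu$ norm. The event $\{\zeta\le h\}$ does not depend on $\ell$. We use this step, after rescaling, for only three vectors: $e$, $\widehat D$ and $\widetilde\Psi+t\widehat D$.

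*Step 3: linearization.* Let $v=\widetilde\Psi+t\widehat D$. Taylor's theorem at $\varepsilon_i(\widetilde\theta)$ gives
$$
v=\Psi_0-\widehat J_0\delta+\mathbb P_0Z\,\mathrm{rem},\qquad|\mathrm{rem}_i|\le Ch^{-2}\Delta_i^2\prec h^8n^{-1/2}.
$$
The three terms have $\|\cdot\|_{-\nu}$ norms $\prec h^{20}$, $h^{25}$ and $h^{28}$, respectively. Put $\gamma^\natural=(J^\natural+\nu)^{-1}\ell$ and $\gamma=J_\nu^{-1}\ell$. By (17), up to an error $\prec h^{19}n^{-1/2}$,
$$
\langle\ell,\mathcal Bv+\delta\rangle-\langle\gamma,\Psi_0\rangle
=\langle\gamma^\natural-\gamma,\Psi_0\rangle+\nu\langle\gamma^\natural,\delta\rangle-\langle\gamma^\natural,N_0\delta\rangle+\mathbb P_0\langle\gamma^\natural,Z\rangle\mathrm{rem}.
$$
The vectors $\gamma^\natural$ and $\delta$ are $\mathcal G$-measurable. We bound the four terms in turn.

- The first is $\prec h^{17}n^{-1/2}$, by Lemma 4(c) and the bound $\|\gamma^\natural-\gamma\|_\nu\prec h^{18}$ from (13).
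- The second is at most $\sqrt\nu\,\|\gamma^\natural\|_\nu\|\delta\|\le Ch^{20}n^{-1/2}$. This is the regularization bias, and its bound uses only $\|\delta\|\le C$.
- The third is $\prec h^{24}n^{-1/2}$, by (14).
- The fourth is $\prec h^8n^{-1/2}$, by (6).

Let $\mathcal R_n=\sqrt n(\mathcal Bv+\delta)-J_\nu^{-1}\mathbb G_n$. With Lemma 4(c), we have shown that, on events $\Omega_n$ of probability tending to one,
$$
\sup_{\|\ell\|_{-\nu}\le1}E\,\mathbb 1_{\Omega_n}\langle\ell,\mathcal R_n\rangle^2\to0. \tag{18}
$$
Take an orthonormal basis $(y_k)_{k\ge1}$ of $\mathbb K$ and put $\ell_k=(0,A^*y_k,0)$. Then $\|\ell_k\|_{-\nu}\le\|A_0^*y_k\|$, and these bounds are square summable. Summing (18) over $k$ gives $A[\mathcal R_n]=o_p(1)$. Likewise $\langle e,\mathcal R_n\rangle=o_p(1)$.

Since $\langle e,\delta\rangle=0$, the definitions give the exact identities
$$
\sigma_n(\widehat\rho-\rho_\tau)=t+\widehat t=\frac{\langle e,\mathcal Bv+\delta\rangle}{\langle e,\mathcal B\widehat D\rangle},\qquad
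\widehat\beta-\beta_\tau=[\mathcal Bv+\delta-(t+\widehat t)\mathcal B\widehat D].
$$
By Lemma 2, $|\langle x,D\rangle|\le C\|x\|_0$ for all $x\in\mathbb H$. Hence (13) and (16) give $\|\mathcal B\widehat D-J_\nu^{-1}D\|_\nu=o_p(1)$. Together with $A_4$, this proves (3).

*Step 4: the Gaussian limit.* The coordinates of $\mathcal T_n\mathbb G_n$ have the form $\langle\gamma_k,\mathbb G_n\rangle$ with nonrandom $\gamma_k$. They satisfy $\|\gamma_0\|_0\le C$ for the scalar coordinate and $\|\gamma_k\|_0\le C\|A_0^*y_k\|$ for $k\ge1$. Their variances, $\tau(1-\tau)\|\gamma_k\|_0^2$, are dominated by a summable sequence. So both $\mathcal T_n\mathbb G_n$ and the Gaussian sequence in the theorem are tight.

For a fixed finite linear combination $\gamma$ of the $\gamma_k$, Lemmas 1 and 2 give
$$
\max_i|\langle\gamma,Z_i\rangle|\prec1,\qquad n^{-1}\sum_i\langle\gamma,Z_i\rangle^2-\|\gamma\|_0^2\prec\|W\|_F^{-1}. \tag{19}
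$$
Every subsequence has a further subsequence along which all coordinate covariances converge. Along it, Lindeberg's theorem, applied given the curves, shows that the two tight sequences have the same limit. This proves the Gaussian approximation.

Finally, $\mathcal Be$ is $\mathcal H_0$-measurable and $\|\mathcal Be-J_\nu^{-1}e\|_\nu\prec h^{18}$. Relation (19) also holds for the average $\mathbb P_0$. With (6), this gives $\widehat V=\tau(1-\tau)\|\gamma_0\|_0^2+o_p(1)$. Since $1=\langle\gamma_0,D\rangle\le C\|\gamma_0\|_0$, the variance is bounded away from zero, and Slutsky's lemma applies. ∎

## Proof of Proposition 4.1

We have $S=W(I-RW)^{-1}q$, where $R$ is nonnegative and independent of the curves. Therefore
$$
Ez_is_i=\sigma_n^{-2}\langle g,\Gamma\beta\rangle\sum_jw_{ij}\,E\{W(I-RW)^{-1}\}_{ij}.
$$
These numbers share a sign. Their average has modulus at least $|\langle g,\Gamma\beta\rangle|$, because $W(I-RW)^{-1}\ge W$ entrywise.

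The coefficient $b_i$ depends only on ranks, and $\varepsilon_i=\alpha_{U_i}-\alpha_\tau+(R_i-\rho_\tau)(\mu+\sigma_ns_i)$. Hence $Ez_i(s_i-s_i^\tau)$ is $O(\sigma_n)$ in case (i) and zero in case (ii).

The proof of Lemma 2 gives $f_i(0)=1/\{\alpha_\tau'+\rho_\tau'(\mu+\sigma_ns_i^\tau)\}$. In both cases this equals a constant $f\in[c,C]$ up to an error that tends to zero in every $L^p$. Consequently, uniformly in $0<x\le1$,
$$
\langle e,(J+x)^{-1}D\rangle=\frac{f\,n^{-1}\sum_iEz_is_i}{f\langle g,\Gamma g\rangle+x}+o(1),
$$
which proves $A_4$.

In case (i), the set in $A_5$ is eventually empty. In case (ii), $(z_i,\varepsilon_i(\theta))$ is Gaussian, and $\varepsilon_i(\theta)$ has bounded mean and variance in $[c,C]$. Its density $p_i$ at zero is thus at least $c$. Gaussian integration by parts gives $\langle e,\bar\Psi(\theta)\rangle=-t\,n^{-1}\sum_ip_iEz_is_i$, whose modulus is at least $c|t|$. ∎

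## Proof of Theorem 4.1

(a) Put $\Delta=2c/\|W\|_F$, $\rho_1=\rho_0+\Delta$, $G_0=W(I-\rho_0W)^{-1}$ and $u_i=\langle X_i,\beta_0\rangle$. Given the curves, $(I-\rho_1W)Y$ has law $N(u,I)$ under $\rho_1$. Under $\rho_0$ its law is $N(u-\Delta G_0u,\,I+H)$, where
$$
H=(I-\Delta G_0)(I-\Delta G_0)^\top-I.
$$
By $A_2$, $\|G_0\|_F\le C\|W\|_F$, so $\|H\|_F\le Cc\le1/2$ for small $c$. The Kullback–Leibler divergence is
$$
\tfrac12\{\Delta^2E\|G_0u\|^2+\operatorname{tr}H-\log\det(I+H)\}\le C\Delta^2\|G_0\|_F^2+\|H\|_F^2\le Cc^2 .
$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{\|W\|_F|T_n-\rho_k|<c\}$, $k=0,1$, are disjoint, so one of the two error probabilities is at least $1/4$.

(b) If $A$ does not vanish on the kernel of $\Gamma$, two slopes in the neighbourhood give the same data law and different values of $A\beta$. The claim then follows. Otherwise
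$$
\sum_{j:\lambda_j>0}\|A\phi_j\|^2/\lambda_j=\infty,
$$
since a finite sum would give a factorization with $A_0\phi_j=A\phi_j/\sqrt{\lambda_j}$.

Fix $k$ and consider $\beta=\beta_0+\sum_{j\le k}t_j\phi_j/\sqrt{\lambda_j}$. The pairs $(X_i,Y_i-\rho_0S_i)$ form an independent Gaussian regression sample, with identity Fisher information for $(t_j)$. Project $T_n-A\beta_0$ onto the span of $A\phi_1,\dots,A\phi_k$, which cannot increase the error.

In a smooth parametric model, the local asymptotic minimax risk for a bowl-shaped loss is at least the risk of the efficient Gaussian limit (van der Vaart, 1998, Theorem 8.11). The limit inferior in (b) is therefore at least $P(\|N_k\|>x)$, where $N_k=\sum_{j\le k}\zeta_jA\phi_j/\sqrt{\lambda_j}$ and the $\zeta_j$ are independent standard normal variables. Finally,
$$
P(\|N_k\|\le x)\le e^{x^2/2}Ee^{-\|N_k\|^2/2}\le e^{x^2/2}\Big(1+\sum_{j\le k}\|A\phi_j\|^2/\lambda_j\Big)^{-1/2},
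$$
which tends to zero as $k\to\infty$. ∎
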